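# Multiplier-Adaptive Learning Rates in Safe Reinforcement Learning: Rate $K^{-1/2}$ with One Constraint, $K^{-1/3}$ with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive primal-dual (APD) method of Chen et al. lowers the learning rate (LR) of the policy when the Lagrange multipliers grow. We determine how much return this coupling costs. With one constraint it costs nothing in order: the stochastic method has error $O(K^{-1/2})$ after $K$ iterations, on convex problems and, with natural gradient steps, on all finite constrained MDPs. With two constraints, the shared LR can lock the multipliers into a self-sustained resonance. For every smooth non-constant LR rule and every ratio of dual to primal step size, we construct a four-state problem on which the average return stays a fixed amount below the optimum, however small both steps are. For the two rules of Chen et al., with primal scale $H$ and dual step $\zeta\le H$, the worst-case error on convex problems has exact order $\min\{1,H+\zeta/H+1/(\zeta K)\}$. The best tuning gives $\Theta(K^{-1/3})$. Taking the running minimum of the LR restores $K^{-1/2}$ for any number of constraints.

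## 1 Introduction

Reinforcement learning (RL) agents in physical systems usually face several requirements at once, such as limits on speed, energy and collisions. Constrained Markov decision processes (CMDPs) [1] express each requirement as a bound on an expected cost. Primal-dual methods attach a multiplier to each bound, and alternate policy updates with multiplier updates.

Large multipliers produce large policy gradients, so it is natural to shrink the LR as they grow. Stooke et al. [2] divide the policy objective by $1+\lambda$. Chen et al. [3] derive two rules for any number of constraints, *InvLin* and *InvQua*, by minimizing bounds on the error of one primal step. Their guarantee on the return [3, Theorem 3] contains the average of these errors, which they do not show to be small. We ask whether this term reflects a real loss, caused by the adaptation itself.

### 1.1 Related Work

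**1.1.1 Constant learning rates.** Primal-dual methods with constant steps attain error $O(K^{-1/2})$ on convex problems [4, 5]. The natural policy gradient (NPG) primal-dual method does so on finite CMDPs, with multipliers clipped at a level that depends on the Slater margin [6]. These analyses do not cover an LR that moves with the multipliers.

**1.1.2 Varying learning rates and resonance.** Reddi et al. [7] show that the non-monotone LR of Adam can cause linear regret on adversarial or noisy losses. Their remedy is a running maximum, which we borrow. In our examples the problem is fixed and the gradients are exact. Shugart and Altschuler [8] use prescribed, sometimes negative, steps to make descent-ascent converge.

The closest work on the mechanism is by Baelde [9]. In a linearized primal-dual loop, an externally driven periodic mismatch between two constraint signals causes parametric resonance. Our oscillation has no external drive, and we treat the full projected iteration. Self-driven 2:1 resonance and its analysis by averaging are classical in mechanics [10]. Integral potentials like the one in Theorem 1(a) are used for state-dependent gains in congestion control [11].

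### 1.2 Main Contribution

We prove the optimal order of convergence for APD with one constraint, and for a monotone variant with any number of constraints (Theorem 1). Neither result clips the multipliers or uses the Slater margin in the algorithm. With two constraints, we show that every smooth non-constant rule can be biased (Theorem 3), and that NPG steps do not remove the bias of *InvLin* and *InvQua* (Theorem 4). We then find the worst-case error of these two rules up to constants (Theorems 2 and 5). To our knowledge, this separation between one and two constraints is new.

## 2 Safe Reinforcement Learning

Consider a CMDP with discount factor $\gamma$, return $J_R$, costs $J_{C_i}$ and thresholds $d_i$, for $i=1,\dots,m$. Put $f(\theta)=-J_R(\pi_\theta)$ and $g_i(\theta)=J_{C_i}(\pi_\theta)-d_i$. The optimal value and the Lagrangian are
$$f^*=\min\{f(\theta):\theta\in\Theta,\ g(\theta)\le0\},\qquad \mathcal L(\theta,\lambda)=f(\theta)+\lambda^Tg(\theta).$$
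Fix a constant $G\ge10$.

**Assumption 1.** We have $|f|\le G$, and some $\tilde\theta\in\Theta$ satisfies $g_i(\tilde\theta)\le-1/G$ for all $i$. At any $\theta$, the learner can draw a conditionally unbiased estimate $\hat g$ of $g(\theta)$ with $|\hat g_i|\le G$.

We study two settings for the policy update.

**Convex setting.** The set $\Theta$ is compact and convex, with diameter at most $G$. The functions $f$ and $g_i$ are convex and continuously differentiable. Each has conditionally unbiased gradient estimates of norm at most $G$. The update is
$$\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k-\eta_k\hat\nabla_\theta\mathcal L(\theta_k,\lambda_k)\big).\tag{1}$$
Compared with [3], we drop strong convexity, allow noise, and add a projection so that convexity is compatible with bounded costs.

**Tabular setting.** The state and action spaces are finite, $\Theta$ is the set of stationary policies, and $\pi_0$ is uniform. The action-value functions of $f$ and of each cost have conditionally unbiased estimates bounded by $G$. Let $\hat Q_k$ be their combination with weights $(1,\lambda_k)$. The update is the softmax NPG step
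$$\pi_{k+1}(\cdot|s)\propto\pi_k(\cdot|s)\exp\big(-\eta_k\hat Q_k(s,\cdot)\big).\tag{2}$$

Strong duality holds in both settings, by Slater's theorem and by [1] respectively. Thus there are an optimal $\theta^*$ and a $\lambda^*\ge0$ with $\mathcal L(\theta,\lambda^*)\ge f^*$ for all $\theta$. Taking $\theta=\tilde\theta$ gives $\|\lambda^*\|_1\le2G^2$. We measure the larger of the average loss of return and the average violation:
$$\mathrm{Err}_K=\max\Big\{0,\ \frac1K\sum_{k=1}^K\mathbb Ef(\theta_k)-f^*,\ \max_i\frac1K\sum_{k=1}^K\mathbb Eg_i(\theta_k)\Big\}.$$

## 3 Adaptive Primal-Dual Algorithm

APD combines (1) or (2) with
$$\eta_k=H\varphi(\lambda_k),\qquad\lambda_{k+1}=[\lambda_k+\zeta\hat g_{k+1}]_+,\tag{3}$$
where $\hat g_{k+1}$ estimates $g(\theta_{k+1})$. We write $\rho=\zeta/H$. Except in Theorem 3, we take $\lambda_0=0$ and
$$\varphi(\lambda)=(1+b^T\lambda)^{-p},\qquad b\in(0,\infty)^m,\quad p\in\{1,2\}.\tag{4}$$
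The case $p=1$ is *InvLin* and $p=2$ is *InvQua*. As in the practical rules of [3], the scale $H$ is free. Positive constants $c$ and $C$ may change from line to line. They depend only on $G$, $m$ and $\varphi$, and in the tabular setting on $\gamma$ and the number of actions.

Let $\nu_k=\lambda_{k+1}-\lambda_k-\zeta\hat g_{k+1}\ge0$ be the correction made by the dual projection. Then
$$\zeta\sum_{k=1}^K\mathbb Eg(\theta_k)=\mathbb E\lambda_K-\lambda_0-\sum_{k<K}\mathbb E\nu_k.\tag{5}$$

### 3.1 Motivation

The usual analysis cancels the term $(\lambda-\lambda^*)^Tg$ against the change of $\|\lambda-\lambda^*\|^2/2$. Under (3), this term carries the weight $\varphi(\lambda)$. One therefore needs a potential whose gradient is $\varphi(\lambda)(\lambda-\lambda^*)$. On the line such a potential always exists. In the plane the field has nonzero curl wherever $\nabla\varphi$ is not parallel to $\lambda-\lambda^*$, so a closed orbit of the multipliers may gain energy on every turn. The results below make this picture rigorous.

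### 3.2 Guarantees for Adaptive Learning Rates

We begin with a standard estimate (see [12] for the tabular case). Fix a comparator $\bar\theta$. In the convex setting, let $D_k=\|\theta_k-\bar\theta\|^2/2$. In the tabular setting, let $D_k=(1-\gamma)^{-1}\mathbb E_s\mathrm{KL}(\bar\pi(\cdot|s)\|\pi_k(\cdot|s))$, with $s$ drawn from the discounted state distribution of $\bar\pi$. In both cases $D_0\le C$.

**Lemma 1.** *There are martingale differences $M_k$ with $|M_k|\le C(1+\|\lambda_k\|)$ such that*
$$D_{k+1}\le D_k-\eta_k\big(\mathcal L(\theta_k,\lambda_k)-\mathcal L(\bar\theta,\lambda_k)-M_k\big)+C\eta_k^2(1+\|\lambda_k\|)^2.$$
*Moreover, $\|g(\theta_{k+1})-g(\theta_k)\|\le C\eta_k(1+\|\lambda_k\|)$.*

*Proof.* For (1), use non-expansiveness of the projection, expand the square, and apply convexity and the gradient bounds.

For (2), Hoeffding's lemma shows that the divergence at each state grows by at most $-\eta_k\langle\hat Q_k,\pi_k-\bar\pi\rangle+\eta_k^2\|\hat Q_k\|_\infty^2/2$. The performance difference identity states that $\mathcal L(\pi_k,\lambda_k)-\mathcal L(\bar\pi,\lambda_k)=(1-\gamma)^{-1}\mathbb E_s\langle Q_k,\pi_k-\bar\pi\rangle$, where $Q_k$ is the conditional mean of $\hat Q_k$. This gives the first claim. The same identity for $g_i$, together with $\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1\le2\eta_k\|\hat Q_k\|_\infty$, gives the second. $\square$

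**Theorem 1.** *In either setting, fix $\rho>0$ and take $H=K^{-1/2}$ and $\zeta=\rho H$. Suppose that*

*(a) $m=1$; or*

*(b) $m$ is arbitrary and the LR is replaced by $\eta_k=H\min_{j\le k}\varphi(\lambda_j)$.*

*Then $\mathrm{Err}_K\le CK^{-1/2}$, where $C$ also depends on $\rho$.*

*Proof.* Write $\varphi_k=\eta_k/H$, so that $\varphi_k\le1$ and $\varphi_k(1+\|\lambda_k\|)\le C$. We first construct $\Psi_k\ge0$ with $\Psi_0\le C$ and
$$\Psi_{k+1}-\Psi_k\le\zeta\varphi_k(\lambda_k-\lambda^*)^T\hat g_{k+1}-\varphi_k\lambda^{*T}\nu_k+C\zeta^2,\tag{6}$$
$$\Psi_k\ge c\log(1+\|\lambda_k\|)-C.\tag{7}$$

In case (a), extend $\varphi$ by $1$ on the negative axis. Put $\Psi(u)=\int_{\lambda^*}^u\varphi(t)(t-\lambda^*)\,dt$ and $\Psi_k=\Psi(\lambda_k)$. The derivative $\Psi'$ is Lipschitz, and $\Psi(-\nu)\ge\Psi(0)+\lambda^*\nu$ for $\nu\ge0$. This gives (6). The integrand is at least $c/(1+t)$ for $t\ge2\lambda^*+1$, which gives (7).

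In case (b), put
$$2\Psi_k=\varphi_k\|\lambda_k-\lambda^*\|^2+\sum_{j<k}(\varphi_j-\varphi_{j+1})\|\lambda_{j+1}-\lambda^*\|^2.$$
The increment of $2\Psi_k$ is $\varphi_k(\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2)$. Checking each coordinate shows that $\|\lambda_{k+1}-\lambda^*\|^2\le\|\lambda_k+\zeta\hat g_{k+1}-\lambda^*\|^2-2\lambda^{*T}\nu_k$, so (6) holds. Let $S_k=\max_{j\le k}(1+b^T\lambda_j)$. If $\varphi_{j+1}<\varphi_j$, then $\|\lambda_{j+1}-\lambda^*\|^2\ge cS_{j+1}^2-C$, and
$$(\varphi_j-\varphi_{j+1})S_{j+1}^2\ge(S_{j+1}/S_j)^p-1\ge\log(S_{j+1}/S_j).$$
Since $\sum_j(\varphi_j-\varphi_{j+1})\le1$, summing proves (7).

Now take $\bar\theta=\theta^*$. Set $W_k=D_k+\Psi_k/\rho$ and $\Delta_k=\mathcal L(\theta_k,\lambda^*)-f^*\ge0$. Lemma 1, (6) and $\mathcal L(\theta^*,\lambda_k)\le f^*$ give
$$W_{k+1}\le W_k-H\varphi_k\big(\Delta_k+\lambda^{*T}\nu_k/\zeta\big)+H\xi_k+CH^2,$$
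where the $\xi_k$ are martingale differences bounded by $C$. Let $X=\max_{0\le n\le K}H\sum_{k<n}\xi_k$. The maximal Azuma inequality gives $\mathbb P(X>t)\le e^{-t^2/C}$. For all $n\le K$,
$$\Psi_n/\rho+H\sum_{k<n}\varphi_k\big(\Delta_k+\lambda^{*T}\nu_k/\zeta\big)\le C+X.$$
By (7), both $\|\lambda_n\|$ and $1/\varphi_n$ are at most $e^{C(1+X)}$. Since $X$ is sub-Gaussian,
$$\mathbb E\|\lambda_K\|\le C,\qquad\sum_{k<K}\mathbb E\big(\Delta_k+\lambda^{*T}\nu_k/\zeta\big)\le C\sqrt K.$$
The first bound and (5) control the violation. The second controls the loss of return, by (5), $\Delta_K\le C$ and $f(\theta_k)-f^*=\Delta_k-\lambda^{*T}g(\theta_k)$. $\square$

For the unmodified algorithm with several constraints, the ratio $\zeta/H$ enters the bound.

**Theorem 2.** *In the convex setting, for all $m$, $K$ and $H,\zeta\in(0,1]$, APD satisfies*
$$\mathrm{Err}_K\le C\Big(H+\frac\zeta H+\frac1{\zeta K}\Big).$$

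*Proof.* Put $u=H+\rho$, so that $u\ge\zeta$, and let $U_k=D_k/\eta_k+\|\lambda_k\|^2/(2\zeta)$. We have $D_k\le C$ and $\eta_{k+1}^{-1}-\eta_k^{-1}\le C\rho(1+\|\lambda_k\|)$. Lemma 1 and the dual update therefore give, for a constant $C_1\ge1$ independent of $\bar\theta$,
$$\mathbb EU_{k+1}\le\mathbb E\big[U_k-f(\theta_k)+\mathcal L(\bar\theta,\lambda_k)+C_1u(1+\|\lambda_k\|)\big].$$
Let $t=GC_1u$. If $t>1$, the claim follows from $\mathrm{Err}_K\le2G$. Otherwise $\zeta\le H$, and we choose $\bar\theta=(1-t)\theta^*+t\tilde\theta$. Convexity gives $\mathcal L(\bar\theta,\lambda)\le f^*+2Gt-C_1u\|\lambda\|$. Summing over $k$ yields
$$\frac{\mathbb E\|\lambda_K\|^2}{2\zeta}+\sum_{k=1}^K\mathbb E\big(f(\theta_k)-f^*\big)\le\frac C\zeta+CuK.$$
This bounds the loss of return.

For the violation, put $B=1/(\zeta K)$ and $V=B\,\mathbb E\|\lambda_K\|$. By (5), each average violation is at most $V$. Since $f-f^*\ge-\lambda^{*T}g$, the last display gives $V^2\le C(BV+B^2+Bu)$. Hence $V\le C(B+u)$. $\square$

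### 3.3 The Price of Adaptation

The term $\zeta/H$ does not vanish when both steps shrink together. The next theorem shows that such a loss occurs for every smooth rule that adapts at all.

**Theorem 3.** *Let $m\ge2$, and let $\varphi:\mathbb R_+^m\to(0,\infty)$ be continuously differentiable and non-constant. There are $c,H_0>0$ with the following property. For every $\rho>0$ there are a CMDP with four states, two actions and affine $f,g$, and a starting point $(\theta_0,\lambda_0)$, such that (1) and (3) with exact values and gradients satisfy*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^Kf(\theta_k)-f^*\ge c\min\{\rho,\rho^{-1/2}\}$$
*for all $H\le H_0$ with $\zeta=\rho H\le1$. The CMDP has Slater margin $1$. For $m=2$, the bound holds on a $C^1$-neighborhood of $(f,g)$ that does not depend on $H$.*

The loss also occurs for NPG steps from the usual initialization.

**Theorem 4.** *Let $m=2$, let $\varphi$ be as in (4), and fix $\rho>0$. There are a strictly feasible CMDP with one state and four actions, and constants $c_\rho,H_\rho>0$, with the following property. Started from the uniform policy and $\lambda_0=0$, (2) and (3) with exact values satisfy*
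$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^Kf(\pi_k)-f^*\ge c_\rho$$
*for all $H\le H_\rho$ and $\zeta=\rho H$.*

Finally, let $\mathcal E_m(K,H,\zeta)$ be the supremum of $\mathrm{Err}_K$ for APD with rule (4), taken over all problems, estimators and $\theta_0$ in the convex setting. The symbol $\asymp$ denotes equality up to factors $c$ and $C$.

**Theorem 5.** *For $m\ge2$, $K\ge1$ and $0<\zeta\le H\le1$,*
$$\mathcal E_m(K,H,\zeta)\asymp\min\Big\{1,\ H+\frac\zeta H+\frac1{\zeta K}\Big\}.$$
*Moreover,*
$$\inf_{H,\zeta\in(0,1]}\mathcal E_m(K,H,\zeta)\asymp\begin{cases}K^{-1/2},&m=1,\\K^{-1/3},&m\ge2.\end{cases}$$

Section 4 proves Theorem 3. Theorems 4 and 5 are proved in the supplementary material.

## 4 Resonant Instances

### 4.1 Environment

Choose $\lambda^*\ge0$ with $\lambda_1^*,\lambda_2^*>0$ and $\partial_1\varphi(\lambda^*)\ne0$, relabeling the constraints if needed. Put $\varphi_*=\varphi(\lambda^*)$, $\sigma=-\operatorname{sign}\partial_1\varphi(\lambda^*)$ and $h=\sqrt3/2$. Small constants $\beta,\kappa,\alpha_0,H_0$ will be chosen in this order, independently of $\rho$. Define
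$$\alpha=\alpha_0\min\{1,\rho^{-1/2}\},\qquad\varepsilon=\alpha\sqrt{\rho/\varphi_*},\qquad\delta=\sqrt{H\zeta\varphi_*}=\frac{H\varphi_*\varepsilon}{\alpha}=\frac{\zeta\alpha}{\varepsilon}.$$
Then $\varepsilon\le\alpha_0/\sqrt{\varphi_*}$ and $\delta/\varepsilon\le\varphi_*\sqrt H/\alpha_0$. Both can be made small uniformly in $\rho$.

The CMDP has four absorbing states and a uniform initial distribution. Let $\theta^s\in[0,1]$ be the probability of the first action in state $s$. Every affine function on $\Theta=[0,1]^4$ is then a value function. Introduce coordinates $x,y,q$ by
$$\theta^1=1-\alpha+\alpha x,\qquad\theta^2=1-\alpha+\alpha y,\qquad\theta^3=\alpha\sqrt{\varepsilon\kappa}\,q,$$
and set
$$g_1=\sigma\alpha(2x-\varepsilon\kappa\beta q)-\theta^4,\qquad g_2=\alpha(y-\varepsilon\kappa q)-\theta^4,\qquad g_i=-\theta^4\quad(i\ge3),$$
$$f=-\lambda^{*T}g+\varepsilon^2\alpha\kappa hq+\theta^4.$$
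Let $\theta^*$ be the point $x=y=q=\theta^4=0$. There $f=0$ and $g=0$, while $\mathcal L(\cdot,\lambda^*)\ge0$ everywhere. Hence $f^*=0$. Changing $\theta^4$ to $1$ gives Slater margin $1$.

State 1 will oscillate at twice the frequency of state 2 and excite it through the LR. State 3 takes a suboptimal action once per cycle, and in doing so feeds the oscillation of state 1.

Write $\lambda=\lambda^*+\varepsilon(\sigma w,v,0,\dots,0)$. Then
$$\mathcal L=\varepsilon\alpha\big[2wx+vy+\varepsilon\kappa q(h-v-\beta w)\big]+\theta^4\big(1-\varepsilon(\sigma w+v)\big).\tag{8}$$
Suppose that $\theta^4=0$ and that $x,y,q,w,v$ are bounded. For small $\alpha_0$, the coordinate $\theta^4$ stays at $0$, the multipliers with $i\ge3$ do not move, and the dual projection has no effect. With $\chi_k=\varphi(\lambda_k)/\varphi_*$, APD reads
$$\begin{aligned}x_{k+1}&=\min\{1,x_k-2\delta\chi_kw_k\},&w_{k+1}&=w_k+\delta(2x_{k+1}-\varepsilon\kappa\beta q_{k+1}),\\y_{k+1}&=\min\{1,y_k-\delta\chi_kv_k\},&v_{k+1}&=v_k+\delta(y_{k+1}-\varepsilon\kappa q_{k+1}),\\q_{k+1}&=[q_k+\delta\chi_k(v_k+\beta w_k-h)]_+.\end{aligned}\tag{9}$$
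Here $\chi_k=1-\varepsilon\ell_k+o(\varepsilon)$, where $\ell=aw+a'v$, $a=|\partial_1\varphi(\lambda^*)|/\varphi_*>0$ and $a'=-\partial_2\varphi(\lambda^*)/\varphi_*$.

### 4.2 Results

We need an averaging lemma that allows for projections. Fix $\omega=e^{it_0}$, and let $\Pi$ project $\mathbb C$ onto the half-plane $\{z:\operatorname{Re}(z/\omega)\le1\}$. Consider
$$Z_{k+1}=\Pi(Z_k+2i\delta Z_k+\varepsilon\delta F_k),\qquad z_{k+1}=\Pi(z_k+i\delta z_k+\varepsilon\delta E_k).\tag{10}$$
For a pair $(Z,z)$, write $R=|Z|$, $r=|z|$ and $\psi=\arg Z-2\arg z$ modulo $2\pi$. Call the pair *admissible* if both points lie in the half-plane, $|\arg(z/\omega)|\le\varepsilon$, and $\log R,\log r\in[-1/10,\varepsilon^{3/4}]$. A *push* is the distance by which $\Pi$ moves a point. All $o(\cdot)$ terms below are uniform as $\varepsilon\to0$ and $\delta/\varepsilon\to0$.

**Lemma 2.** *Fix $M$. Let $(Z_0,z_0)$ be admissible, with data $R,r,\psi$. Suppose that (10) holds with $|F_k|,|E_k|\le M$ whenever $k\delta\le7$ and $|Z_j|,|z_j|\le2$ for all $j\le k$. Then there is an $N$ with $N\delta=2\pi+O(\varepsilon)$ for which the following hold. Primes denote data at time $N$, and*
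$$I_Z=\sum_{k<N}\delta F_k/Z_k,\qquad I_z=\sum_{k<N}\delta E_k/z_k.$$

*(i) For $k\le N$ and $t=t_0+k\delta$, we have $z_k=re^{it}+o(1)$ and $Z_k=Re^{i(2t+\psi)}+o(1)$.*

*(ii) $|\arg(z_N/\omega)|\le\varepsilon$ and $\log R',\log r'\le\varepsilon^{3/4}$.*

*(iii) $\psi'=\psi+\varepsilon\operatorname{Im}(I_Z-2I_z)+o(\varepsilon)$.*

*(iv) $\log r'=\log r+\varepsilon\operatorname{Re}I_z-P+o(\varepsilon)$, where $P\ge0$ is at most the sum of the pushes on $z$. If $P>0$, then $\log r'\ge-O(\varepsilon)$. The same statements hold for $R$, $I_Z$ and $Z$.*

The proof is in Section 6.1. We call these $N$ steps a *cycle*.

Put $Z=x+iw$ and $z=y+iv$. Along the circles in (i), we have $w=R\sin(2t+\psi)$ and $v=r\sin t$. Integration over one period gives
$$\oint\frac{\ell v}{z}\,dt=\frac{\pi aR}{2}e^{i\psi},\qquad\oint\frac{2\ell w}{Z}\,dt=0.\tag{11}$$

**Lemma 3.** *The constants can be chosen so that the following holds. Suppose that at some time $q=\theta^4=0$, and $(Z,z)$ is admissible for $\omega=1$, with $\log R,\log r\ge-\beta$ and $|\psi|\le\beta$. Then (9) holds at all later times, and these conditions recur at the end of every cycle. In each cycle, $\sum_k\delta q_k\ge c$.*

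*Proof.* Start the clock at the given time. While $k\delta\le7$ and the moduli are at most $2$, the variable $q_k$ is bounded. So (9) holds and has the form (10), with
$$F_k=2\ell_kw_k-i\kappa\beta q_k+o(1),\qquad E_k=\ell_kv_k-i\kappa q_k+o(1).$$
Here we replaced $x_{k+1},y_{k+1},q_{k+1}$ by their values at time $k$, which changes $F_k$ and $E_k$ by $O(\delta/\varepsilon)$. Lemma 2 therefore applies.

Unrolling the last line of (9) gives
$$q_k=\max_{0\le j\le k}\sum_{l=j}^{k-1}\delta\chi_l(v_l+\beta w_l-h).\tag{12}$$
Take $\beta\le1/40$. By (i), each summand is at most $\delta/4$, and it is at most $-\delta/2$ once $l\delta\ge\pi$. Hence $q_N=0$. Also $q_k=q^\circ(k\delta)+o(1)$, where
$$q^\circ(t)=\max_{0\le t'\le t}\int_{t'}^t\big(r\sin u+\beta R\sin(2u+\psi)-h\big)\,du.$$

Consider first $r=1$ and $\beta=\psi=0$. Then $q^\circ$ vanishes on $[0,\pi/3]$ and increases strictly on $[\pi/3,2\pi/3]$. It vanishes on $[\pi,2\pi]$, because $\int_{\pi/3}^\pi(\sin u-h)\,du=3/2-\pi/\sqrt3<0$. Therefore
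$$\int_0^{2\pi}q^\circ(t)\sin2t\,dt=-\int_0^{\pi/2}\big[q^\circ(\tfrac\pi2+u)-q^\circ(\tfrac\pi2-u)\big]\sin2u\,du<0.$$
By continuity, we can fix $\beta>0$ and $c_0>0$ such that $\int_0^{2\pi}q^\circ(t)\sin(2t+\psi)\,dt\le-c_0$ whenever $|\log R|,|\log r|,|\psi|\le\beta$. In particular $\int_0^{2\pi}q^\circ\ge c_0$, which proves the bound on $\sum\delta q_k$.

By (i) and (11),
$$\operatorname{Re}I_Z\ge\kappa\beta c_0/R-o(1),\qquad\operatorname{Re}I_z=\tfrac12\pi aR\cos\psi+O(\kappa)+o(1),$$
$$\operatorname{Im}(I_Z-2I_z)=-\pi aR\sin\psi+O(\kappa)+o(1).$$
Fix $\kappa$ small, and then $\alpha_0$ and $H_0$. Both real parts are now bounded below by a positive constant. For $\beta/2\le|\psi|\le\beta$, the imaginary part has the sign of $-\psi$ and is bounded away from zero.

By (iv), each log-modulus either increases or ends above $-O(\varepsilon)$, so it stays at least $-\beta$. By (iii), $\psi$ moves by $O(\varepsilon)$, and it moves toward zero when $|\psi|\ge\beta/2$. Thus $|\psi'|\le\beta$. Together with (ii) and $q_N=0$, this restores the hypotheses, and induction completes the proof. $\square$

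*Proof of Theorem 3.* Start at $\theta_0=(1,1,0,0)$ and $\lambda_0=\lambda^*$, so that $Z_0=z_0=1$. By Lemma 3, the multipliers stay bounded and $\nu_k=0$. By (5), the average of $g(\theta_k)$ tends to zero. Each cycle has at most $7/\delta$ steps, so the limit inferior of the average of $q_k$ is at least a positive constant. Since $f+\lambda^{*T}g=\varepsilon^2\alpha\kappa hq$ along the trajectory, the limit inferior of the average of $f$ is at least $c\varepsilon^2\alpha$. Finally, $\varepsilon^2\alpha=\alpha_0^3\min\{\rho,\rho^{-1/2}\}/\varphi_*$. The statement about neighborhoods is proved next. $\square$

### 4.3 Robustness Verification

Fix $m=2$ and $\rho$, and let $(\tilde f,\tilde g)$ be within $C^1$-distance $d$ of $(f,g)$. The perturbation changes $F_k$, $E_k$ and the increments of $q_k/\delta$ before projection by at most $C_\rho d$, with $C_\rho$ independent of $H$. The proof of Lemma 3 only needs its $o(1)$ terms to lie below a fixed threshold. It therefore applies for small $d$.

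As before, the average of $\tilde g(\theta_k)$ tends to zero. The limit inferior of the average of $\tilde f(\theta_k)$ is thus at least $c\varepsilon^2\alpha-Cd$. The point $\theta^*+(0,0,0,d)$ is feasible for $\tilde g$, so $\tilde f^*\le Cd$. For small $d$, half of the gap remains, which completes the proof of Theorem 3.

This neighborhood contains all nearby rewards, costs, thresholds and transition kernels. It also contains $f+\mu\|\theta\|^2/2$ for small $\mu>0$. Hence the bias persists under the strong convexity assumed in [3].

## 5 Concluding Remarks

An LR that follows the multipliers keeps the optimal order of convergence with one constraint, which is the case in the experiments of [3]. With two constraints, it raises the worst-case number of iterations for accuracy $\epsilon$ from order $\epsilon^{-2}$ to order $\epsilon^{-3}$. Never letting the LR increase removes this penalty.

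These are worst-case results, and we have not optimized the constants or run experiments. The rates keep the weights $b$ fixed as $K$ grows. We have not determined the exact size of the bias for NPG steps, or for dual steps much larger than primal steps. The proportional and derivative terms of the practical algorithm in [3] are also outside our analysis.

## 6 Supplementary Material

### 6.1 Proof of Lemma 2

Suppose that $k\delta\le7$ and that both moduli have stayed in $[1/2,2]$ up to time $k$. Let $n_k$ be the push on $z$ at step $k$. Since $z_k$ lies in the half-plane, $n_k=O(\delta)$. Following a continuous branch of the logarithm,
$$\log z_{k+1}-\log z_k=i\delta+\varepsilon\delta E_k/z_k-n_k\omega/z_{k+1}+O(\delta^2).$$
If $n_k>0$, then $z_{k+1}/\omega=1+iu_k$ with $u_k^2=|z_{k+1}|^2-1$. In that case
$$n_k\omega/z_{k+1}=\hat n_k(1-iu_k),\qquad\hat n_k=n_k/|z_{k+1}|^2\le n_k.$$
If $n_k=0$, put $\hat n_k=u_k=0$.

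Thus $\log|z|$ rises by at most $O(\varepsilon\delta)$ in any step. It falls by at most $O(\varepsilon\delta)$ in a step without a push, and it is nonnegative after a push. It therefore stays in $[-1/10-O(\varepsilon),\,2\varepsilon^{3/4}]$. The same holds for $Z$. By induction, the assumption on the moduli holds throughout $k\delta\le7$.

Evaluating $\log|z|$ just after the last push gives $\sum\hat n_k\le2\varepsilon^{3/4}$. Also $u_k=O(\varepsilon^{3/8})$, so $\sum\hat n_k|u_k|=O(\varepsilon^{9/8})=o(\varepsilon)$. The $O(\delta^2)$ terms sum to $O(\delta)=o(\varepsilon)$. Hence
$$\log z_k-\log z_0=ik\delta+\varepsilon\sum_{j<k}\delta E_j/z_j-\sum_{j<k}\hat n_j+o(\varepsilon).\tag{13}$$
The analogous formula holds for $Z$, with $2ik\delta$ and $F_j$.

Let $N$ be the first index at which the continuous argument of $z_k/\omega$ is at least $2\pi$. By (13), $N\delta=2\pi+O(\varepsilon)$. Parts (i) and (iii) follow from (13). So does the formula in (iv), with $P=\sum_{j<N}\hat n_j$. If $P>0$, then $\log|z|$ is nonnegative after the last push of the cycle and falls by at most $O(\varepsilon)$ afterwards.

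For (ii), the argument of $z_N/\omega$ exceeds $2\pi$ by $O(\delta)$, which is at most $\varepsilon$. The half-plane condition then gives $\log r'\le O(\delta^2)$. The argument of $Z_k/\omega$ advances by more than $2\pi$ in steps of size $O(\delta)$. At some $k\le N$ it is therefore within $O(\delta)$ of a multiple of $2\pi$. At that index $\log|Z_k|\le O(\delta^2)$, and so $\log R'\le O(\varepsilon)\le\varepsilon^{3/4}$. $\square$

### 6.2 Proof of Theorem 4

In this proof, constants may depend on $\rho$. We choose $\kappa$, $\varepsilon$ and $H_\rho$ small, in this order. Put
$$\lambda^*=(\varepsilon,\varepsilon),\qquad\varphi_*=\varphi(\lambda^*),\qquad\alpha=\varepsilon\sqrt{\varphi_*/\rho},\qquad\delta=\sqrt{H\zeta\varphi_*},\qquad(a,a')=pb^T.$$
Again $\delta=H\varphi_*\varepsilon/\alpha=\zeta\alpha/\varepsilon$.

Take $\gamma=0$. The four actions have constraint vectors $(X,Y)$, meaning cost minus threshold, given by
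$$X=\pm2,\qquad Y=\pm\Big(1-\frac{a\varepsilon}4+\frac{\kappa\varepsilon}{2\alpha}X\Big)^{1/2},$$
with independent signs. The radicand lies in $[1/2,2]$ for small $\kappa$ and $\varepsilon$. The reward is $\varepsilon(X+Y)$, so $f=-\varepsilon(g_1+g_2)$. Feasible policies have $f\ge0$, and the uniform policy has $g=0$. Hence $f^*=0$. The action with both signs negative is strictly feasible.

Write $\lambda=\lambda^*+\varepsilon(w,v)$ and $\pi\propto\exp(\alpha xX/2+\alpha yY)$. The NPG step preserves this form, with
$$x_{k+1}=x_k-2\delta\chi_kw_k,\qquad y_{k+1}=y_k-\delta\chi_kv_k.$$
For bounded $w,v$, we have $\chi_k=\varphi(\lambda_k)/\varphi_*=1-\varepsilon\ell_k+O(\varepsilon^2)$, where $\ell=aw+a'v$.

Under the uniform policy, $\mathbb EX^2=4$, $\mathbb EY^2=1-a\varepsilon/4$ and $\mathbb EXY^2=2\kappa\varepsilon/\alpha$. All other moments of orders one to three vanish. Expanding the tilted means for bounded $x,y$ gives
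$$g_1=\alpha(2x+\varepsilon\kappa y^2)+O(\alpha^3),\qquad g_2=\alpha\big(y-\varepsilon ay/4+\varepsilon\kappa xy\big)+O(\alpha^3).$$
The dual projection enforces $w,v\ge-1$. Since $\alpha^2=o(\varepsilon)$, the variables $Z=x+iw$ and $z=y+iv$ satisfy (10) with $\omega=-i$ and
$$F=2\ell w+i\kappa y^2+o(1),\qquad E=\ell v-iay/4+i\kappa xy+o(1).$$
The initial state is $Z_0=z_0=-i$. It is admissible, with $R=r=1$ and $\psi=\pi/2$.

Lemma 2(i) and (11) give, up to $o(1)$,
$$\operatorname{Re}I_Z=\frac{\kappa\pi r^2}{2R}\sin\psi,\qquad\operatorname{Re}I_z=\frac{\pi aR}2\cos\psi+O(\kappa),$$
$$\operatorname{Im}(I_Z-2I_z)=-\pi a\big(R\sin\psi-\tfrac12\big)+O(\kappa).$$
Consider admissible states with $\log R,\log r\ge-1/40$ and $\psi\in[\pi/12,\pi/2]$. With $c$ independent of $\kappa$, they satisfy the following:

- $\operatorname{Re}I_Z\ge c\kappa$.
- $\operatorname{Re}I_z\ge-O(\kappa)$, and $\operatorname{Re}I_z\ge c$ if $\psi\le\pi/3$.
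- $\operatorname{Im}(I_Z-2I_z)$ is at most $-c$ if $\psi\ge\pi/4$, and at least $c$ if $\psi\le\pi/8$.

Apply Lemma 2 repeatedly. The first property preserves $\log R\ge-1/40$. By the third, $\psi$ falls to $\pi/3$ or below within $O(1/\varepsilon)$ cycles. During these cycles, $\log r\ge-O(\kappa)-O(\varepsilon)\ge-1/40$. From then on, the third property keeps $\psi$ in $[\pi/12,\pi/3]$, and the second preserves $\log r\ge-1/40$.

In all later cycles $\operatorname{Re}I_z\ge c$, while $\log r$ remains bounded. Summing (iv) over cycles shows that the pushes on $z$ satisfy $\liminf K^{-1}\sum_{k<K}n_k\ge c\varepsilon\delta$. The second coordinate of $\nu_k$ is $\varepsilon n_k$, and the multipliers are bounded. So (5) gives
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kg_2(\pi_k)\le-\frac{c\varepsilon^2\delta}{\zeta}=-c\varepsilon\alpha,\qquad\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kg_1(\pi_k)\le0.$$
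Since $f=-\varepsilon(g_1+g_2)$, the theorem follows with $c_\rho=c\varepsilon^2\alpha$, which does not depend on $H$. $\square$

### 6.3 Proof of Theorem 5

The upper bounds follow from $\mathrm{Err}_K\le2G$, Theorem 1(a) with $\rho=1$, and Theorem 2. For the rate $K^{-1/3}$, take $H=K^{-1/3}$ and $\zeta=K^{-2/3}$. The lower bounds use two instances.

*First instance.* Let $\Theta=[0,1]$, $f=\theta/2$, $g_i\equiv-1$ and $\theta_0=1$. The constraints and their gradients are observed exactly. The estimate of $f'$ is $1$ with probability $3/4$ and $-1$ otherwise. Then $\lambda_k=0$ and $\eta_k=H$. We have $\theta_k\ge1-kH$, and $\mathbb E\theta_k\ge H/4$ for $k\ge1$. Therefore, for every $m$,
$$\mathcal E_m\ge c\min\{1,\ H+1/(HK)\}.\tag{14}$$
This settles the case $m=1$. It also gives a constant lower bound when $H>H_0$, so we now assume $m\ge2$ and $H\le H_0$.

*Second instance.* Take the CMDP of Section 4.1 with $\lambda^*=(2,1,0,\dots,0)$, for which $\sigma=1$. For small $\alpha_0$, it belongs to the convex setting with $G=10$. Start from $\theta_0=(1,1,0,0)$ and $\lambda_0=0$.

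While $w,v\le0$, (8) shows that the policy does not move. Hence $\lambda_k=k\zeta\alpha\lambda^*$ up to time $k_0=\lceil1/(\zeta\alpha)\rceil$. At that time $x=y=1$, $q=0$ and $w=2v\in[0,2\delta)$, so Lemma 3 applies from $k_0$ onward.

The dual projection never acts, and the second multiplier stays above $1/2$ after $k_0$. By (5), the average of $g_2$ is at least $\min\{\alpha,1/(2\zeta K)\}$. Since $\alpha=\alpha_0$ when $\zeta\le H$, this and (14) give
$$\mathcal E_m\ge c\min\Big\{1,\ H+\frac1{K\min\{H,\zeta\}}\Big\}.\tag{15}$$

Both $k_0$ and the cycle lengths are at most $C/\min\{H,\zeta\}$, because $\zeta\alpha\ge\alpha_0\min\{H,\zeta\}$ and $\delta=\zeta\alpha/\varepsilon$. If $K\min\{H,\zeta\}$ exceeds a sufficiently large constant, Lemma 3 therefore yields
$$4\,\mathrm{Err}_K\ge\frac1K\sum_{k=1}^K\mathcal L(\theta_k,\lambda^*)\ge c\min\{\rho,\rho^{-1/2}\}.$$
Otherwise, (15) is already bounded below by a constant. In all cases,
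$$\mathcal E_m\ge c\min\Big\{1,\ H+\min\{\rho,\rho^{-1/2}\}+\frac1{K\min\{H,\zeta\}}\Big\}.$$

For $\zeta\le H$, this is the first claim. The three terms $H$, $\zeta/H$ and $1/(\zeta K)$ have product $1/K$, so their sum is at least $K^{-1/3}$. For $H<\zeta\le1$, we have $\rho^{-1/2}\ge\sqrt H$, and $\sqrt H+1/(HK)\ge K^{-1/3}$. This proves the second claim. $\square$
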